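# Separation-Free Two-Dimensional Harmonic Retrieval of $K$ Uncorrelated Sources From $O(\sqrt K)$ Designed Channels at the Minimal Aperture

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper constructs deterministic compression schemes for two-dimensional (2D) harmonic retrieval from multiple measurement vectors (MMV). For an $N\times M$ uniform array and any $K\le\min\{N,M\}-1$, we give an integer combining matrix with at most $10\sqrt K+14$ output channels, and $5K$ fixed linear combinations of its output covariances. From the exact values of these combinations, the semidefinite program RR-D-ANM of Zhang et al., with its covariance positivity constraint retained, recovers the covariance of every set of at most $K$ uncorrelated sources. No frequency separation is needed. The earlier guarantee allows general isotropic and incoherent random measurements, but requires order $K\log^2N$ of them, separated frequencies and random signs. Both of our counts are optimal up to constant factors, and the range of $K$ is the largest in which the frequencies are always identifiable. With noisy data, the error is linear in the noise level, with a constant that depends on the frequencies and the dimensions.**

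***Index Terms*—Super-resolution, 2D harmonic retrieval, MMV, covariance compression, semidefinite programming.**

## I. Introduction

Two-dimensional (2D) harmonic retrieval underlies direction finding with planar arrays, MIMO radar and channel estimation. In large systems, the antenna outputs are combined into a few channels, and the frequencies are estimated from the covariance of these channels over multiple measurement vectors (MMV). The cost is then set by the aperture, the number of channels and the number of covariance measurements.

Atomic norm minimization (ANM) recovers off-grid frequencies from random measurements [2]–[4]. Zhang, Wang, Tian, Leus and Zhang [1] applied it to the 2D covariance problem through a redundancy-reduction (RR) transformation and decoupled ANM (D-ANM). Their main theorem states that $K$ separated sources with random signs are recovered from order $K\log^2N$ measurements, where $N$ is the side of the array.

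Since source powers are positive, much less is needed in one dimension. The lags $0,\dots,K$ determine any $K$ sources, and a sparse ruler obtains them from $O(\sqrt K)$ channels within an aperture of $K+1$ [7], [8]. To our knowledge, no 2D scheme with these three orders has been available for convex recovery.

The goal of this paper is to construct one. Our contributions are as follows.

- We construct a space of bivariate trigonometric polynomials of degree $K$ and dimension $8K+1$ that takes the place of the first $K$ lags.
- We compress a $(K+1)\times(K+1)$ array into at most $10\sqrt K+14$ channels and $5K$ covariance measurements. From exact data, the semidefinite program (SDP) RR-D-ANM of [1] then succeeds for all sets of at most $K$ uncorrelated sources, without separation.
- We prove a linear error bound for noisy data, give an algebraic retrieval method for exact data, and show that the aperture and the orders of both counts are optimal.

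Our measurements are designed, whereas [1] allows any isotropic and incoherent ensemble. Our combiner forms general linear combinations of antennas. We treat positive coefficients, as the covariance model dictates, and we keep the positivity constraint that the relaxed program of [1] drops. Remarks 1 and 2 explain the roles of this constraint and of the design.

Section II gives the model and reviews earlier results. Section III presents the design and its guarantees. Section IV discusses optimality and complexity, and Section V concludes. The proofs are in the appendices.

*Notations:* $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ denote transpose, conjugate and conjugate transpose. A frequency pair is identified with the point $(z,w)=(e^{j2\pi f_1},e^{j2\pi f_2})$ of the torus $\mathbb T^2$. For a Laurent polynomial $g=\sum g_{k,l}z^kw^l$, put $g^\dagger=\sum g_{k,l}^*z^{-k}w^{-l}$, which is the conjugate of $g$ on $\mathbb T^2$. The Hermitian Toeplitz matrix with first column $\boldsymbol u$ is $\mathrm T(\boldsymbol u)$.

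## II. Signal Model and Prior Art

### A. Signal Model

Let $\boldsymbol a_N(z)=[1,z,\dots,z^{N-1}]^T$. A combiner $\boldsymbol J\in\mathbb C^{M'\times NM}$ produces the snapshots

$$\boldsymbol y(t)=\boldsymbol J\Big(\sum_i s_i(t)\,\boldsymbol a_N(z_i)\otimes\boldsymbol a_M(w_i)+\boldsymbol n_0(t)\Big),\quad t=1,\dots,L.\tag{1}$$

The distinct points $(z_i,w_i)$ form a set $S\subset\mathbb T^2$ with $1\le|S|\le K$. The sources are uncorrelated and have powers $r_i>0$. The noise is white, has variance $\sigma^2$, and is uncorrelated with the sources. Hence

$$\boldsymbol R_y=\boldsymbol J\big(\mathcal S(\boldsymbol Z^\circ)+\sigma^2\boldsymbol I\big)\boldsymbol J^H,\qquad Z^\circ_{k,l}=\sum_i r_iz_i^kw_i^l,\tag{2}$$

where $|k|<N$, $|l|<M$ and $[\mathcal S(\boldsymbol Z)]_{(a,b),(a',b')}=Z_{a-a',b-b'}$. Up to transposition, $\boldsymbol Z^\circ$ is the RR matrix of [1]. It has $c=(2N-1)(2M-1)$ entries. The RR transformation $\boldsymbol\Psi$ is defined by $\mathrm{vec}\,\mathcal S(\boldsymbol Z)=\boldsymbol\Psi\,\mathrm{vec}\,\boldsymbol Z$.

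Let $\mathcal P$ be the polynomials of degree less than $N$ in $z$ and less than $M$ in $w$. Let $\mathcal L$ be the span of $z^kw^l$ for $|k|<N$, $|l|<M$. Every linear measurement of $\boldsymbol Z$ has the form

$$\ell_{\boldsymbol Z}(g)=\sum_{k,l}g_{k,l}Z_{k,l},\qquad g\in\mathcal L.$$

We therefore identify the rows of a measurement matrix $\boldsymbol\Gamma\in\mathbb C^{N'\times c}$ with elements of $\mathcal L$, and the rows of $\boldsymbol J$ with elements of $\mathcal P$. The rows of $(\boldsymbol J^*\otimes\boldsymbol J)\boldsymbol\Psi$ are the products $uv^\dagger$ of rows $u,v$ of $\boldsymbol J$. Moreover, $\mathcal S(\boldsymbol Z)\succeq0$ if and only if $\ell_{\boldsymbol Z}(uu^\dagger)\ge0$ for all $u\in\mathcal P$.

Given data $\boldsymbol b$, the RR-D-ANM program [1, Eq. (33)] is

$$\begin{aligned}\min_{\boldsymbol Z,\boldsymbol u_N,\boldsymbol u_M}\ &\frac1{2\sqrt c}\big(\mathrm{Tr}\,\mathrm T(\boldsymbol u_N)+\mathrm{Tr}\,\mathrm T(\boldsymbol u_M)\big)\\ \text{s.t.}\ &\begin{bmatrix}\mathrm T(\boldsymbol u_N)&\boldsymbol Z\\ \boldsymbol Z^H&\mathrm T(\boldsymbol u_M)\end{bmatrix}\succeq0,\quad\|\boldsymbol b-\boldsymbol\Gamma\,\mathrm{vec}\,\boldsymbol Z\|_2^2\le\beta,\quad\mathcal S(\boldsymbol Z)\succeq0.\end{aligned}\tag{3}$$

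Its relaxation RR-D-ANM-R omits the last constraint.

A $2\times2$ minor of the first constraint and the arithmetic–geometric mean inequality show that the objective is at least $|Z_{0,0}|$. For a matrix of the form (2), with any number of sources, this value is attained by

$$[\boldsymbol u_N]_k=\theta Z^\circ_{k,0},\qquad[\boldsymbol u_M]_l=\theta^{-1}Z^\circ_{0,-l},\qquad\theta=\sqrt{\tfrac{2M-1}{2N-1}}.$$

Thus, whenever $\boldsymbol Z^\circ$ meets the data constraint, a solution $\hat{\boldsymbol Z}$ exists by compactness, and every solution satisfies

$$\hat Z_{0,0}\le Z^\circ_{0,0}.\tag{4}$$

### B. Prior Art

*1) Random Compression:* Theorem 1 of [1], which follows [4], takes $M=N$ large and independent rows $\boldsymbol\gamma^H$ with

$$\mathbb E\,\boldsymbol\gamma\boldsymbol\gamma^H=\frac1{N'}\boldsymbol I,\qquad\sup_{(z,w)\in\mathbb T^2}\big|\langle(z^kw^l)_{k,l},\boldsymbol\gamma\rangle\big|^2\le\frac{c\,\zeta}{N'}.\tag{5}$$

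It assumes random signs and a separation of $3/N$ in each coordinate. It asserts that a fixed $\boldsymbol Z^\circ$ is recovered with probability $1-\delta$ when

$$N'\ge C\zeta K\log^2\big((2N-1)/\delta\big).\tag{6}$$

The theorem is stated for RR-D-ANM-R, and a footnote extends it to (3). For random Fourier sampling, Poon, Keriven and Peyré [5] remove the random signs but keep separation and logarithmic factors. In one dimension, Wu et al. [6] avoid separation with $O(\kappa^2K\log K\log^2N)$ scaled Gaussian measurements, where $\kappa$ is a condition number of the signal.

*2) Deterministic 1D Compression:* Carathéodory's uniqueness theorem and sparse rulers give the 1D scheme described in Section I [7], [8]. Ferreira Da Costa and Chi [9] reduce the size of the associated SDP by using sums of squares from a small polynomial subspace. Our certificates have the same form.

*3) Deterministic 2D Compression:* Convex guarantees for arbitrary positive sources use order $K^2$ measurements [10]–[12], as does the neighborly embedding of Kalai and Wigderson [13]. A product of two sparse rulers supplies the corresponding lags with order $K$ channels. A hyperbolic cross of $O(K\log K)$ lags identifies a spectrum among those with at most $K$ components [14], [15]. The count falls to $O(K)$ if the lags are chosen adaptively or the first coordinates are distinct; see [15]. A dimension count also shows that $O(K)$ generic linear measurements distinguish $K$-component spectra from each other. This is not enough for (3), which must exclude feasible matrices of every rank.

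*Remark 1:* We retain $\mathcal S(\boldsymbol Z)\succeq0$ because (5) and (6) do not give uniqueness without it. Take $K=1$ and sample $N'$ entries uniformly, so that $\zeta=1$. With probability at least $1-N'^2/(2N-1)$, they lie in distinct rows and columns. The matrix that keeps these entries and is zero elsewhere then has operator norm $r_1$. With both Toeplitz blocks equal to $r_1\boldsymbol I$, it is an optimal solution of RR-D-ANM-R. The dual polynomial in [1, App. B] certifies the exact atomic norm program, which differs from this relaxation. ■

## III. Deterministic Compression for RR-D-ANM

This section constructs the polynomial spaces, derives the measurements from them, and states the guarantees.

### A. Two Families of Polynomial Spaces

We need a space that interpolates at any $K+1$ points of $\mathbb T^2$ and whose products $uv^\dagger$ span only $O(K)$ dimensions. We obtain it by prescribing zeros of high order at eight points off the torus:

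$$\begin{aligned}P_1&=(2,0),&P_2&=(\infty,2),&P_3&=(-\tfrac12,\infty),&P_4&=(0,-\tfrac12),\\P_1'&=(\tfrac12,\infty),&P_2'&=(0,\tfrac12),&P_3'&=(-2,0),&P_4'&=(\infty,-2).\end{aligned}\tag{7}$$

The reflection $\iota(z,w)=(1/z^*,1/w^*)$ fixes $\mathbb T^2$ and exchanges $P_i$ with $P_i'$. Each of the four *sides* $w=0$, $z=\infty$, $w=\infty$, $z=0$ contains one unprimed and one primed point.

Let $\mathcal F(n;m,m')$ consist of the polynomials of degree at most $n$ in each variable that vanish to order at least $m$ at every $P_i$ and at least $m'$ at every $P_i'$. Order at least $m$ means that all derivatives of total order less than $m$ vanish. At $z=\infty$, this refers to $z^nu(1/z,w)$ at $z=0$, and likewise for $w$. Put $\mathcal U_0=\mathcal V_0=\mathbb C$, and for $n,k\ge1$ define

$$\mathcal U_n=\mathcal F\big(n;\lfloor n/2\rfloor,\lceil n/2\rceil-1\big),\qquad\mathcal V_k=(zw)^{-k}\mathcal F(2k;k-1,k-1).\tag{8}$$

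The four *corner coefficients* of $u\in\mathcal F(n;m,m')$ are those of $1$, $z^n$, $z^nw^n$ and $w^n$.

*Lemma 1:* Let $n,n',k\ge1$.

1. $\dim\mathcal U_n\le2n+2$. For each corner $\tau$, some $u_{n,\tau}\in\mathcal U_n$ with integer coefficients has its only nonzero corner coefficient at $\tau$.
2. $\mathcal V_{k-1}\subset\mathcal V_k$ and $\dim\mathcal V_k=8k+1$.
3. If $n+n'=2k$, then $(zw)^{(n'-n)/2}uv^\dagger\in\mathcal V_k$ for $u\in\mathcal U_n$, $v\in\mathcal U_{n'}$. The sixteen choices $u=u_{n,\tau}$, $v=u_{n',\tau'}$ span $\mathcal V_k$ modulo $\mathcal V_{k-1}$.
4. There are $g_{k,1},\dots,g_{k,4}\in\mathcal V_k$, with integer coefficients and zero constant term, such that the $g_{k,i}$ and $g_{k,i}^\dagger$ form a basis of $\mathcal V_k$ modulo $\mathcal V_{k-1}$.

*Proof:* See Appendix A. □

All these polynomials are found by solving rational linear systems. For $k=1$, one can take $z$, $w$, $zw$, $z/w$. For $k=2$, one can take

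$$z^2(w-4w^{-1}),\quad w^2(4z-z^{-1}),\quad4z^2w^2-16z^2-w^2,\quad4z^2w^{-2}-z^2-16w^{-2}.$$

The next lemma is the central step. Write $\mathcal U_K(S)$ for the elements of $\mathcal U_K$ that vanish on $S$.

*Lemma 2:* Let $K\ge1$ and $S\subset\mathbb T^2$ with $|S|\le K$. Then $\mathcal U_K$ interpolates arbitrary values on $S$. For each $x\in\mathbb T^2\setminus S$, some $u\in\mathcal U_K(S)$ has $u(x)\ne0$. For each $x\in S$ and each nonzero real direction in the $(f_1,f_2)$ plane, some $u\in\mathcal U_K(S)$ has a nonzero derivative at $x$ in that direction.

*Proof:* See Appendix B. □

### B. Measurement and Combiner Design

Let $1\le K\le\min\{N,M\}-1$. Define $\boldsymbol\Gamma_K$ to have the $5K$ rows

$$g_{k,1},\ g_{k,2},\ g_{k,3},\ g_{k,4},\ z^k,\qquad k=1,\dots,K.\tag{9}$$

These rows, their images under $\dagger$, and the constant $1$ span

$$\mathcal W=\mathcal V_K+\mathrm{span}\{z^k:|k|\le K\}.$$

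Part 3 of Lemma 1 lets us apply the sparse ruler idea to the index $n$. Put $m=\lfloor(K-1)/2\rfloor$, $t=\lceil\sqrt K/2\rceil$ and $t'=\lceil\sqrt K\rceil$. Define the sets of integers

$$\begin{aligned}\mathcal R&=\{0\le\rho\le m:\ \rho<t,\ \text{or }\rho>m-t,\ \text{or }t\mid\rho\},\\\mathcal R'&=\{0\le a\le K:\ a<t',\ \text{or }t'\mid K-a\}.\end{aligned}$$

Each has at most $2\sqrt K+2$ elements. Division with remainder gives $\mathcal R'-\mathcal R'=\{-K,\dots,K\}$ and $\mathcal R+\mathcal R\supset\{0,\dots,m\}$. For $0\le y\le m$, both $\rho=\min\{m,t\lceil y/t\rceil\}$ and $m+y-\rho$ lie in $\mathcal R$. Hence $\mathcal R+\mathcal R=\{0,\dots,2m\}$.

Define the integer combiner $\boldsymbol J_K$ to have the rows

$$(zw)^\rho u_{K-2\rho,\tau}\ \ (\rho\in\mathcal R,\ \text{all }\tau),\qquad1,\ z,\ w,\ zw,\qquad z^a\ \ (a\in\mathcal R').\tag{10}$$

It has $M'\le10\sqrt K+14$ rows and uses only a $(K+1)\times(K+1)$ subarray.

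By Lemma 1, the products $uv^\dagger$ from the first group with indices $\rho,\rho'$ span $\mathcal V_k$ modulo $\mathcal V_{k-1}$, where $k=K-\rho-\rho'$. This covers $2\le k\le K$. The second group gives $\mathcal V_1$, and the third gives $z^k$ for $|k|\le K$. The span of all products therefore contains $\mathcal W$, so a fixed matrix $\boldsymbol\Theta$ satisfies $\boldsymbol\Gamma_K=\boldsymbol\Theta(\boldsymbol J_K^*\otimes\boldsymbol J_K)\boldsymbol\Psi$.

White noise changes only the lag $(0,0)$, which the rows (9) do not use. Consequently, for $\boldsymbol J=\boldsymbol J_K$ and every $\sigma^2$,

$$\boldsymbol\Theta\,\mathrm{vec}\,\boldsymbol R_y=\boldsymbol\Gamma_K\,\mathrm{vec}\,\boldsymbol Z^\circ.\tag{11}$$

### C. Recovery Guarantees

*1) Noise-Free Case:* Our main result is the following.

***Theorem 1:*** Let $1\le K\le\min\{N,M\}-1$. Let $\boldsymbol\Gamma$ be any matrix whose row space contains that of $\boldsymbol\Gamma_K$. In particular, one may take

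- $\boldsymbol\Gamma=\boldsymbol\Gamma_K$, with $N'=5K$ measurements, or
- $\boldsymbol\Gamma=(\boldsymbol J_K^*\otimes\boldsymbol J_K)\boldsymbol\Psi$, with $M'\le10\sqrt K+14$ channels.

Then, for every $S\subset\mathbb T^2$ with $|S|\le K$ and all positive powers, every solution of (3) with $\boldsymbol b=\boldsymbol\Gamma\,\mathrm{vec}\,\boldsymbol Z^\circ$ and $\beta=0$ has $\hat{\boldsymbol Z}=\boldsymbol Z^\circ$.

*Proof:* See Appendix C. □

The design can also be placed inside the random model of [1], which gives a direct comparison with (6).

*Corollary 1:* Let $M=N>K$. There is a row distribution, depending on $K$ and satisfying (5) with $\zeta=4$, with the following property. If

$$N'\ge\max\{20K,\ 8\ln(1/\delta)\},\tag{12}$$

then with probability at least $1-\delta$, $N'$ independent rows give the conclusion of Theorem 1 simultaneously for all $|S|\le K$ and all positive powers.

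*Proof:* See Appendix D. □

*Remark 2:* A linear bound cannot hold for every distribution satisfying (5), by the Dirac comb argument of [16]. Place sources at $(f_1,f_2)=(i/K,i/K)$ and sample entries uniformly. Then $Z^\circ_{k,l}$ depends only on $k+l$ modulo $K$. If the nonzero classes $\pm q$ are missed, adding a small multiple of $\cos(2\pi qi/K)$ to $r_i$ changes neither the data nor the objective. Meeting all such pairs of classes takes order $K\log K$ samples. ■

*2) Noisy Case:* Theorem 2 of [1] assumes a complete sparse ruler, which needs at least order $\sqrt{NM}$ channels. Our design gives consistency with $O(\sqrt K)$ channels.

***Theorem 2:*** Let $|S|\le K\le\min\{N,M\}-1$. There is a constant $C_S$, depending only on $S,K,N,M$ and the design, with the following property. For all positive powers, if $\|\boldsymbol b-\boldsymbol\Gamma_K\mathrm{vec}\,\boldsymbol Z^\circ\|_2\le\epsilon$, then every solution of (3) with $\boldsymbol\Gamma=\boldsymbol\Gamma_K$ and $\beta=\epsilon^2$ satisfies

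$$\|\hat{\boldsymbol Z}-\boldsymbol Z^\circ\|_F\le C_S\,\epsilon.\tag{13}$$

Suppose further that $\boldsymbol J=\boldsymbol J_K$ and that the snapshots are independent zero-mean circular Gaussian vectors with sample covariance $\hat{\boldsymbol R}_y$. Then $\boldsymbol b=\boldsymbol\Theta\,\mathrm{vec}\,\hat{\boldsymbol R}_y$ meets the hypothesis with probability at least $1-\delta$ for $\epsilon=\|\boldsymbol\Theta\|_2\mathrm{Tr}(\boldsymbol R_y)/\sqrt{\delta L}$.

*Proof:* See Appendix C. □

We do not estimate $C_S$. It may be very large for close sources or large $K$.

### D. Harmonic Retrieval

With exact data, the frequencies can be computed without solving an SDP.

*1) First Coordinates:* Form the Hermitian Toeplitz matrix of size $K+1$ with zero diagonal and off-diagonal entries $Z^\circ_{k,0}$. The true Toeplitz matrix is positive semidefinite and singular, so the smallest eigenvalue of the one just formed is $-Z^\circ_{0,0}$. Pisarenko's method [17] then gives the distinct first coordinates $\alpha_i$ of $S$.

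*2) Null Spectrum:* The functional $\ell_{\boldsymbol Z^\circ}$ is now known on $\mathcal V_K$. Hence so is the Hermitian form $\ell_{\boldsymbol Z^\circ}(uv^\dagger)$ on $\mathcal U_K$, whose null space is $\mathcal U_K(S)$. Let $Q=\sum uu^\dagger$, summed over a basis of this null space. By Lemma 2, the zero set of $Q$ on $\mathbb T^2$ is exactly $S$.

*3) Second Coordinates:* The roots of $Q(\alpha_i,w)$ on the unit circle are the second coordinates paired with $\alpha_i$.

## IV. Discussions

### A. Optimality

The aperture cannot be reduced. If $K\ge N$, then $N$ sources of equal power at $(f_0+i/N,0)$ give a matrix $\boldsymbol Z^\circ$ that does not depend on $f_0$. The frequencies are then not identifiable even without compression. The same holds if $K\ge M$.

The two counts are optimal up to constant factors. Let $\nu(K)$ be the number of ones in the binary expansion of $K$.

*Proposition 1:* Let $K\le\min\{N,M\}-1$. If $\boldsymbol\Gamma\in\mathbb C^{N'\times c}$ satisfies the conclusion of Theorem 1, then $2N'\ge4K-\nu(K)$. If also $\boldsymbol\Gamma=(\boldsymbol J^*\otimes\boldsymbol J)\boldsymbol\Psi$, then $M'^2\ge4K-\nu(K)$.

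*Proof:* This follows from a theorem of Cohen and Handel [18]; see Appendix D. □

### B. Computational Complexity

Store the coordinates, in a basis of $\mathcal V_K$, of the products $uv^\dagger$ of basis elements of $\mathcal U_K$. Store also the monomial coefficients of that basis of $\mathcal V_K$. These tables have $O(K^3)$ entries and do not depend on the data.

The method of Section III-D then takes $O(K^3)$ arithmetic operations, one eigenvalue computation of size $K+1$, and the roots of at most $K+1$ univariate polynomials of degree at most $2K$. This cost is independent of $N$ and $M$. For $M=N$, the costs reported in [1] are $O(N^9)$ for (3) and $O(N^{6.5})$ for its relaxation. Our noise guarantee applies to (3) only. Table I compares the recovery guarantees.

**TABLE I. Guarantees for 2D harmonic retrieval from exact data**

| Result | Measurements | Count | Signals covered | Decoder |
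|---|---|---|---|---|
| [1], [4] | random, satisfying (5) | $O(\zeta K\log^2(N/\delta))$ | fixed, separated, random signs | ANM |
| [10]–[12] | tensor grid | $O(K^2)$ | all positive | convex |
| [14], [15] | hyperbolic cross | $O(K\log K)$ | all complex | algebraic |
| Theorem 1 | designed, $O(\sqrt K)$ channels | $5K$ | all positive | SDP (3), or algebraic |

## V. Conclusion

With a designed combiner, $O(\sqrt K)$ channels and $5K$ exact covariance measurements of a $(K+1)\times(K+1)$ array suffice for RR-D-ANM to recover any $K$ uncorrelated sources. These are the orders known in one dimension. We leave open whether antenna selection alone can attain them, and how well conditioned such a design can be.

## Appendix A: Proof of Lemma 1

Orders of vanishing add under multiplication. The polynomial $zw$, taken with degree bound $2$, has order exactly one at all eight points. Hence $zw\,\mathcal U_{n-2}\subset\mathcal U_n$ and $\mathcal V_{k-1}\subset\mathcal V_k$.

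For a polynomial with degree bound $n$, call the coefficients of $w^0$, $z^n$, $w^n$ and $z^0$ its *side polynomials*. They all vanish exactly when the polynomial is $zw$ times one with degree bound $n-2$. For elements of $\mathcal V_k$, we use this terminology after multiplying by $(zw)^k$. Thus the elements with zero side polynomials form $zw\,\mathcal U_{n-2}$ in $\mathcal U_n$ for $n\ge2$, and $\mathcal V_{k-1}$ in $\mathcal V_k$.

A side polynomial of $u\in\mathcal U_n$ has degree at most $n$ and has $n-1$ prescribed nonzero roots, counted with multiplicity. It is therefore determined by its two corner coefficients. It follows that

$$\dim\mathcal U_n\le\dim\mathcal U_{n-2}+4.\tag{14}$$

Since $\dim\mathcal U_0=1$ and $\dim\mathcal U_1=4$, we get $\dim\mathcal U_{2m}\le4m+1$ and $\dim\mathcal U_{2m+1}\le4m+4$. A zero of order $m$ imposes at most $m(m+1)/2$ conditions, so

$$\begin{aligned}\dim\mathcal U_{2m}&\ge(2m+1)^2-2m(m+1)-2m(m-1)=4m+1,\\\dim\mathcal U_{2m+1}&\ge(2m+2)^2-4m(m+1)=4m+4.\end{aligned}$$

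Equality therefore holds in (14), and the four corner coefficients can be prescribed freely. The defining equations are rational, which proves part 1.

The map $v\mapsto v^\#=(zw)^{n'}v^\dagger$ exchanges the orders at $P_i$ and $P_i'$. It also exchanges opposite corners and opposite sides. If $n+n'=2k$, then $n$ and $n'$ have the same parity, so $uv^\#$ has order at least $k-1$ at all eight points. Hence

$$(zw)^{(n'-n)/2}uv^\dagger=(zw)^{-k}uv^\#\in\mathcal V_k.$$

A side polynomial of an element of $\mathcal V_k$ has degree at most $2k$ and has $2k-2$ prescribed nonzero roots. If its corner coefficients vanish, it lies in a one-dimensional space. Thus $\dim\mathcal V_k/\mathcal V_{k-1}\le8$.

Each of $u_{n,\tau}$ and $u_{n',\tau'}^\#$ has one nonzero corner, and its side polynomials are nonzero exactly on the two adjacent sides. Side polynomials multiply. If the two corners coincide, the product has exactly that corner nonzero. If they are adjacent, all corners of the product vanish, and only the side joining them is nonzero. We obtain one product for each corner and one for each side, and these eight are independent modulo $\mathcal V_{k-1}$. This proves parts 2 and 3.

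For part 4, take the products for two adjacent corners and two adjacent sides, and remove their constant terms. Their images under $\dagger$ belong to the remaining corners and sides. □

## Appendix B: Proof of Lemma 2

We use Reider's vector bundle method [19], which Beltrametti, Francia and Sommese extended to several points [20]. The use of a nonscalar endomorphism follows Lazarsfeld [21]. The surface below is a generalized Halphen surface in the sense of Sakai [22]. The choice (7) and the reflection $\iota$ exclude the exceptional curves that the method leaves open.

Besides Riemann–Roch, Serre duality and adjunction, we use the following result [23, Thm. 5.1.1].

*Serre's construction:* Let $X$ be a smooth complex projective surface with canonical bundle $\omega_X$, let $H$ be a divisor, and let $\xi\subset X$ be a zero-dimensional local complete intersection. Suppose that every section of $\omega_X(H)$ that vanishes on a subscheme of $\xi$ of colength one vanishes on $\xi$. Then there is a rank-two vector bundle $\mathcal E$ with an exact sequence

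$$0\to\mathcal O_X\to\mathcal E\to\mathcal I_\xi(H)\to0.\tag{15}$$

### A. The Surface

Let $X$ be the blow-up of $\mathbb P^1\times\mathbb P^1$ at the points (7), with exceptional curves $E_i,E_i'$. Let $A$ be the pullback of the class of bidegree $(1,1)$. Let $D_1,\dots,D_4$ be the strict transforms of the sides, in cyclic order. Then

$$D=\sum_iD_i\sim2A-\sum_i(E_i+E_i'),\qquad\omega_X=\mathcal O_X(-D).$$

We have $D_i^2=-2$, $D_i\cdot D_{i+1}=1$ and $D_i\cdot D_{i+2}=0$, so $D\cdot D_i=D^2=0$. Also $A^2=2$ and $A\cdot D_i=1$. The intersection form has signature $(1,9)$. Hence, for real divisor classes $Y$,

$$Y\cdot D=0\ \Longrightarrow\ Y^2\le0,\quad\text{with equality only if }Y\in\mathbb RD.\tag{16}$$

*Every irreducible curve $C$ other than the $D_i$ has $C\cdot D\ge1$.* This is clear for the exceptional curves. Otherwise, $C$ is the strict transform of a curve $\sum c_{a,b}z^aw^b=0$ of bidegree $(d,e)\ne(0,0)$. If $C\cdot D=0$, this curve meets the sides only at the points (7). Its corner coefficients are then nonzero, and the products of the roots on the four sides give

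$$\Big|\frac{c_{0,0}}{c_{d,0}}\Big|=2^d,\quad\Big|\frac{c_{d,0}}{c_{d,e}}\Big|=2^e,\quad\Big|\frac{c_{0,e}}{c_{d,e}}\Big|=2^{-d},\quad\Big|\frac{c_{0,0}}{c_{0,e}}\Big|=2^{-e}.$$

Thus $2^{d+e}=|c_{0,0}/c_{d,e}|=2^{-d-e}$, a contradiction. In particular, $D$ meets every effective divisor nonnegatively.

Put $h=0$ for odd $K$, and $h=\frac12\sum_i(E_i'-E_i)$ for even $K$. Define the integral class

$$H=A+\tfrac{K+1}2D+h.$$

By (8), $H^0(X,\omega_X(H))=\mathcal U_K$. We have $h\cdot A=h\cdot D_i=0$, and $h^2=-2$ for even $K$. Therefore

$$H\cdot D_i=1,\qquad H\cdot D=4,\qquad H^2=\begin{cases}4K+6,&K\text{ odd},\\4K+4,&K\text{ even}.\end{cases}\tag{17}$$

### B. Failure of Interpolation Produces a Curve

Suppose the lemma fails. Add one point of $\mathbb T^2$ to $S$, or double one point of $S$ in a real direction. Some scheme obtained in this way fails to impose independent conditions on $\mathcal U_K$. Let $\xi$ be a minimal subscheme that fails, and let $s$ be its length. Then $1\le s\le K+1$, the scheme $\xi$ is a local complete intersection disjoint from $D$, and $\iota(\xi)=\xi$.

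By minimality, $\xi$ and each of its subschemes of colength one impose exactly $s-1$ conditions. Serre's construction gives (15), with $c_1(\mathcal E)=H$ and $c_2(\mathcal E)=s$. By Riemann–Roch and (17),

$$\chi(\mathcal End\,\mathcal E)=4+H^2-4s\ge4.$$

Serre duality gives $h^2(\mathcal End\,\mathcal E)=h^0(\mathcal End\,\mathcal E\otimes\mathcal O_X(-D))\le h^0(\mathcal End\,\mathcal E)$. Hence $h^0(\mathcal End\,\mathcal E)\ge2$, and $\mathcal E$ has a nonscalar endomorphism. Its characteristic polynomial is constant on $X$. Subtracting an eigenvalue gives an endomorphism of generic rank one.

Its kernel and the saturation of its image are saturated rank-one subsheaves of $\mathcal E$. They are therefore line bundles $\mathcal O_X(B_1)$ and $\mathcal O_X(B_2)$. The image has double dual $\mathcal O_X(H-B_1)$, so $B_1+B_2-H$ is effective or zero. Thus $(B_1+B_2)\cdot D\ge4$, and one of the two classes, say $B$, has $B\cdot D\ge2$.

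By saturation, $\mathcal E/\mathcal O_X(B)\cong\mathcal I_\eta(H-B)$ for a finite scheme $\eta$. Hence $s=B\cdot(H-B)+\mathrm{length}\,\eta$. The composite $\mathcal O_X(B)\to\mathcal I_\xi(H)$ is nonzero, since otherwise $-B$ would be effective or zero, contrary to $B\cdot D\ge2$. We obtain an effective divisor $C\sim H-B$ with

$$\xi\subset C,\qquad C\cdot(H-C)\le s,\qquad C\cdot D\in\{1,2\}.\tag{18}$$

Here $C\cdot D\ne0$ because $C$ has a component through a point outside $D$.

### C. The Case $C\cdot D=2$

The class $Y=H-2C$ satisfies $Y\cdot D=0$ and

$$Y^2=H^2-4C\cdot(H-C)\ge H^2-4(K+1).$$

For odd $K$, this gives $Y^2\ge2$, contrary to (16). For even $K$, it forces $Y\in\mathbb RD$, so $E_1$ and $E_1'$ have equal coefficients in $Y$. But their coefficients in $H$ differ by one, so those in $H-2C$ have different parity. This is again a contradiction.

### D. The Case $C\cdot D=1$

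Now $C=C_0+\sum_in_iD_i$, where $n_i\ge0$, the curve $C_0$ is irreducible, $C_0\cdot D=1$ and $\xi\subset C_0$. Relabel the sides cyclically so that $C_0$ meets only $D_1$. Then

$$\begin{aligned}C\cdot(H-C)-C_0\cdot(H-C_0)&=\sum_in_i-2n_1+\sum_i(n_i-n_{i+1})^2\\&\ge(n_2-n_1)+(n_2-n_1)^2\ge0.\end{aligned}$$

Hence

$$C_0\cdot(H-C_0)\le s\le K+1.\tag{19}$$

The reflection $\iota$ lifts to $X$ and preserves $A$, $D$ and intersection numbers. The curve $\iota C_0$ meets $D_3$, so it differs from $C_0$. Both curves contain $\xi$, whence $C_0\cdot\iota C_0\ge s$. For $G=C_0+\iota C_0$, (19) gives

$$G^2\ge2C_0^2+2s\ge2H\cdot C_0.$$

On the other hand, $(2G-A)\cdot D=0$. By (16), $G^2\le A\cdot G-\frac12=2A\cdot C_0-\frac12$. The integer $(H-A)\cdot C_0$ is therefore negative, that is,

$$h\cdot C_0\le-\tfrac{K+3}2.\tag{20}$$

For odd $K$ this is impossible, because $h=0$.

For even $K$, put $Y=4C_0-H$, so that $Y\cdot D=0$. By (20), $h\cdot Y=4h\cdot C_0+2\le-2K-4$. Adjunction gives $C_0^2-1\ge-2$. Together with (17) and (19), this yields

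$$-Y^2=8C_0\cdot(H-C_0)-8C_0^2-H^2\le4K+12.$$

By (16), the Cauchy–Schwarz inequality applies to $h$ and $Y$. It gives $(2K+4)^2\le2(4K+12)$, which is false for $K\ge2$. Both cases of (18) are impossible, and the lemma follows. □

## Appendix C: Proofs of Theorems 1 and 2

In both theorems, a solution satisfies (4), $\mathcal S(\hat{\boldsymbol Z})\succeq0$ and

$$\|\boldsymbol\Gamma_K\mathrm{vec}(\hat{\boldsymbol Z}-\boldsymbol Z^\circ)\|_2\le2\epsilon,$$

with $\epsilon=0$ in Theorem 1. We derive (13) from these three facts, without assuming that $\hat{\boldsymbol Z}$ comes from a measure.

Write $\ell=\ell_{\hat{\boldsymbol Z}}$ and $\ell^\circ=\ell_{\boldsymbol Z^\circ}$. Constants in $O(\epsilon)$ may depend on $S,K,N,M$ and the polynomial considered. They do not depend on $\hat{\boldsymbol Z}$, $\epsilon$ or the powers.

Let $\alpha_1,\dots,\alpha_d$ be the distinct first coordinates of $S$. Put $p(z)=\prod_i(z-\alpha_i)$, and let $\lambda_i(z)$ be the Lagrange polynomials for these nodes. Let $q_i(w)$ be the monic polynomial whose roots are the second coordinates of the sources on $z=\alpha_i$, and let $d_i$ be its degree.

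*Step 1: The measured space.* Since $\mathcal S(\hat{\boldsymbol Z})$ is Hermitian, $\ell(g^\dagger)=\ell(g)^*$. Thus, for $g\in\mathcal W$,

$$(\ell-\ell^\circ)(g)=g_{0,0}(\hat Z_{0,0}-Z^\circ_{0,0})+O(\epsilon).$$

For $g=pp^\dagger$, the left side is nonnegative and $g_{0,0}>0$. Together with (4), this gives $\hat Z_{0,0}-Z^\circ_{0,0}=O(\epsilon)$. Therefore

$$(\ell-\ell^\circ)(g)=O(\epsilon),\qquad g\in\mathcal W.\tag{21}$$

*Step 2: An approximate null space.* Let $\mathcal N$ be the set of $v\in\mathcal P$ with $\ell(vv^\dagger)=O(\epsilon)$. By positivity and Cauchy–Schwarz, $\mathcal N$ is a linear space and

$$\ell(uv^\dagger)=O(\epsilon),\qquad u,v\in\mathcal N.\tag{22}$$

A monomial multiple of an element of $\mathcal N$ lies in $\mathcal N$ whenever it lies in $\mathcal P$. By (21) and Lemma 1, $\mathcal N$ contains $\mathcal U_K(S)$ and $p$. Hence it contains all multiples of $p$ in $\mathcal P$.

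If $v\in\mathcal N$, its remainder modulo $p$ lies in $\mathcal N$ and has degree at most $N-2$ in $z$. We may multiply it by $z$ and reduce again. By iteration and linearity, the remainder of $\lambda_iv$ lies in $\mathcal N$. This remainder is $\lambda_i(z)v(\alpha_i,w)$.

Let $u$ run over a basis of $\mathcal U_K(S)$. By Lemma 2, the polynomials $u(\alpha_i,w)/q_i(w)$ have no common zero on the unit circle. At a root of $q_i$, this uses the derivative in the direction $f_2$. Hence $\kappa\sum_u|u(\alpha_i,w)|^2-|q_i(w)|^2$ is nonnegative on the circle for some constant $\kappa$. By the Fejér–Riesz theorem, it equals $|y(w)|^2$ for a polynomial $y$ of degree at most $K$. Multiply this identity by $\lambda_i\lambda_i^\dagger$ and apply $\ell$. Since $\ell\big((\lambda_iy)(\lambda_iy)^\dagger\big)\ge0$, we obtain $\lambda_iq_i\in\mathcal N$.

*Step 3: Polynomials with double zeros.* The functional $\ell$ is $O(\epsilon)$ on every element of $\mathcal L$ of one of the forms

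$$pp^\dagger y(z,w),\qquad\lambda_i\lambda_i^\dagger q_iq_i^\dagger y(w),\qquad\lambda_ip^\dagger q_i\,y(w),\tag{23}$$

where $y$ is a Laurent polynomial. Indeed, membership in $\mathcal L$ restricts the monomials $z^kw^l$ of $y$ as follows:

- in the first form, $|k|\le N-1-d$ and $|l|\le M-1$;
- in the second, $|l|\le M-1-d_i$;
- in the third, $-(M-1)\le l\le M-1-d_i$.

Each resulting term is a product $uv^\dagger$, where $u,v\in\mathcal P$ are monomial multiples of $p$ or $\lambda_iq_i$. So (22) applies.

Now let $g\in\mathcal L$ have zero value and gradient on $S$. Since $q_i^\dagger$ has the same roots as $q_i$, the polynomial $g(\alpha_i,w)$ is a multiple of $q_iq_i^\dagger$. Subtract $\sum_i\lambda_i\lambda_i^\dagger g(\alpha_i,w)$ from $g$. The result vanishes on each line $z=\alpha_i$, and its $z$-derivative on that line vanishes at the roots of $q_i$.

The function $\lambda_ip^\dagger$ has a simple zero at $\alpha_i$ and double zeros at the other nodes. We can therefore remove these derivatives by subtracting terms of the third form in (23). What remains is a multiple of $pp^\dagger$. All terms lie in $\mathcal L$, so $\ell(g)=O(\epsilon)$, while $\ell^\circ(g)=0$.

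*Step 4: Interpolation of values and gradients.* For $x\in S$, choose $v_x\in\mathcal U_K$ equal to $1$ at $x$ and $0$ on the rest of $S$. For $u\in\mathcal U_K(S)$, the real function $uv_x^\dagger+v_xu^\dagger\in\mathcal V_K$ vanishes on $S$ and has zero gradient on $S\setminus\{x\}$. Its gradient at $x$, in the variables $(f_1,f_2)$, is $2\,\mathrm{Re}\,\nabla u(x)$.

Since $\mathcal U_K(S)$ is a complex vector space, Lemma 2 shows that no nonzero real vector is orthogonal to all these gradients. They therefore span $\mathbb R^2$. Using also $v_xv_x^\dagger$, we see that $\mathcal V_K$ interpolates arbitrary values and gradients on $S$.

Each monomial in $\mathcal L$ is thus the sum of an element of $\mathcal V_K$ and a polynomial treated in Step 3. By (21), $\hat Z_{k,l}-Z^\circ_{k,l}=O(\epsilon)$ for all $k,l$. This proves (13) and Theorem 1.

Finally, circular Gaussian snapshots satisfy $\mathbb E\|\hat{\boldsymbol R}_y-\boldsymbol R_y\|_F^2=(\mathrm{Tr}\,\boldsymbol R_y)^2/L$. Markov's inequality and (11) give the last assertion of Theorem 2. □

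## Appendix D: Proofs of Corollary 1 and Proposition 1

### A. Proof of Corollary 1

Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\boldsymbol\Gamma_K^H$. Its rank $d$ lies between $4K$ and $5K$, and it acts on only $(2K+1)^2$ coordinates. Put $t=1-\sqrt{1-1/(2d)}$, so that $t\le1/(8K)$.

With probability $1/2$, let $\sqrt{N'}\boldsymbol\gamma$ be uniform on the unit sphere of the range of $\boldsymbol\Pi$. Otherwise, let it be $\sqrt{2c}\,(\boldsymbol I-t\boldsymbol\Pi)\boldsymbol e$, where $\boldsymbol e$ is a uniformly chosen coordinate vector. Then

$$N'\,\mathbb E\,\boldsymbol\gamma\boldsymbol\gamma^H=\frac1{2d}\boldsymbol\Pi+(\boldsymbol I-t\boldsymbol\Pi)^2=\boldsymbol I.$$

Let $\boldsymbol a$ have unimodular entries. Then $N'|\langle\boldsymbol a,\boldsymbol\gamma\rangle|^2$ is at most $c$ in the first case, and at most $2c(1+t(2K+1))^2<4c$ in the second. So (5) holds with $\zeta=4$.

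By Hoeffding's inequality and (12), at least $N'/4\ge d$ rows are of the first kind, except with probability at most $e^{-N'/8}\le\delta$. These rows almost surely span the row space of $\boldsymbol\Gamma_K$, and Theorem 1 applies. □

### B. Proof of Proposition 1

The theorem of [18] states the following. If a continuous map $\mathbb R^2\to\mathbb R^n$ sends every $k$ distinct points to linearly independent vectors, then $n\ge2k-\nu(k)$.

Consider $\Phi(z,w)=\big(1,\boldsymbol\Gamma\,\mathrm{vec}(z^kw^l)_{k,l}\big)$ as a map into a real vector space. Its values span at most $2N'+1$ dimensions. If $\boldsymbol\Gamma$ comes from $\boldsymbol J$, the measurements form a Hermitian matrix, so the values span at most $M'^2+1$ dimensions.

Suppose the images of $2K+1$ distinct points satisfy a nontrivial real linear relation. Split it into positive and negative parts. This gives two positive spectra with disjoint nonempty supports, equal total power and equal measurements. One of them has at most $K$ sources. By Lemma 2, some $uu^\dagger\in\mathcal L$ vanishes on its support but not on all of the other support, so the two RR matrices differ. By Section II-A, they attain the same objective value in (3). This contradicts the assumed uniqueness.

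Restricting $\Phi$ to an open disc and applying [18], we find that its values span at least

$$2(2K+1)-\nu(2K+1)=4K+1-\nu(K)$$

dimensions. Both bounds follow. □
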